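\documentclass[final]{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}

\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\title{Vector variational principle in all directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\large

\maketitle

\begin{abstract}
Let each vertex of an infinite, connected, locally finite, vertex-transitive
graph carry a variable from a complete metric space and a nonnegative lower
semicontinuous criterion. Each criterion depends only on its own variable and,
with a common Lipschitz constant, on the adjacent ones. At some configuration the
values of the criteria grow at most polynomially. Let $1<p<\infty$ and
$p\le q\le\infty$. We prove that Ekeland's inequality for the $\ell_p$-distance can
always be satisfied at one point for all positive unit directions of $\ell_q$ if
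and only if the graph has polynomial growth of degree at most $p/(p-1)$. For $p=2$
this means that the graph is recurrent.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{VECTOR VARIATIONAL PRINCIPLE IN ALL DIRECTIONS}
{VECTOR VARIATIONAL PRINCIPLE IN ALL DIRECTIONS}

\section{Introduction}
Let $V$ be a countable set, let $K=\mathbb{R}^V_+$, and let $f=(f_v)_{v\in V}$ map
a set $X$ with a distance $d$ into $K$. For $1\le q\le\infty$ put
$D_q=\{k\in K:\|k\|_q=1\}$. Given $\varepsilon>0$, we look for $\bar x\in X$ such
that
\begin{equation}\label{nd}
\Big(f(\bar x)-K\Big)\cap\Big(f(z)+\varepsilon d(z,\bar x)D_q\Big)=\emptyset
\quad\text{whenever } 0<d(z,\bar x)<\infty .
\end{equation}
For a single criterion this is the inequality of Ekeland \cite{ekeland}. In
general it says that one point satisfies the vector form of that inequality in
every positive unit direction.

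Most classical vector principles fix one direction in advance, see \cite{gopfert}.
Bednarczuk and Zagrodny \cite{bz} set out to remove this restriction. They replaced
the direction by a closed, convex, bounded, semi-complete set $D\subset K$ with
$0\notin\cl(D+K)$. For finitely many lower semicontinuous criteria on a complete
metric space their theorem, applied to the simplex, gives \eqref{nd}. Set
perturbations are also studied in \cite{gjn,hz,liung,qiu,tz}.

For infinite $V$ the separation condition fails. The unit vectors $\one_v$ tend to
$0$ in $\mathbb{R}^V$, and for $q>1$ their averages tend to $0$ in $\ell_q$. In fact,
completeness, semicontinuity and boundedness do not imply \eqref{nd}. If
$X=V=\mathbb{N}$, $f_v(x)=1$ for $v>x$ and $f_v(x)=0$ otherwise, then
$f(x)-f(x+1)\in D_q$ for every $x$.

In this example one variable controls all the criteria. In infinite horizon
problems, lattice models and networks each variable affects only a few of them. We
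determine, for vertex-transitive networks, when this is enough.

Let $V$ be the vertex set of a graph $G$, let $X=\prod_{v\in V}X_v$ be a product of
nonempty complete metric spaces $(X_v,d_v)$, and put
\begin{equation}\label{dp}
d(x,z)=\Big(\sum_{v\in V}d_v(x_v,z_v)^p\Big)^{1/p}\in[0,\infty].
\end{equation}
We call $f:X\to K$ {\em locally coupled} if the $f_v$ are lower semicontinuous,
depend only on $x_v$ and the adjacent variables, are uniformly Lipschitz in the
latter, and have polynomially growing values at some point
(Definition~\ref{def-local}). The main result is the following.

\begin{theorem}\label{main}
Let $G$ be an infinite, connected, locally finite, vertex-transitive graph, let
$1<p<\infty$ and $p\le q\le\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] For all spaces $X_v$, every locally coupled $f$ and every
$\varepsilon>0$ there is $\bar x\in X$ satisfying \eqref{nd}.
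\item[(b)] $G$ has polynomial growth of degree at most $p/(p-1)$.
\end{enumerate}
If the growth degree of $G$ is different from $p/(p-1)$, the equivalence also holds
for $1\le q<p$.
\end{theorem}

Thus for $p=q=2$ the principle holds on $\mathbb{Z}$ and $\mathbb{Z}^2$ and fails on
$\mathbb{Z}^3$. For $p=2$, condition (b) is equivalent to the recurrence of the simple
random walk on $G$ \cite[Section 5]{woess}. When (b) fails, the counterexample has
finite-dimensional variables and convex, real-analytic, Lipschitz criteria. Except
when $p>2$ and the growth is quadratic, it is invariant under all automorphisms of
$G$.

The sufficiency of (b) is proved by combining Ekeland's principle with two known
devices. The first is a summable, slowly varying weight, as used for dynamics and
games on infinite graphs in \cite{bt,ct,moran,tt}. The second is testing against
functions of small energy, as in Blyth's method \cite{blyth} for the admissibility
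of statistical procedures. Brown \cite{brown} related admissibility to recurrence,
and the efficiency criteria of Cass \cite{cass} and of Balasko and Shell \cite{bs}
are of a similar kind. The multipliers in Section 6 are analogous to those in
Stein's criterion \cite{stein}.

Those criteria decide whether a given point is efficient. To prove the necessity of
(b) we have to exclude all points, and the rates at which adjacent criteria can be
traded vary arbitrarily from one point to another. They need not come from any
system of weights. The main new tool is Theorem~\ref{twisted}, which shows that no
choice of such rates can make a uniformly transient graph look recurrent from every
vertex.

Section 2 collects the facts on graphs that we need, and Section 3 introduces locally
coupled functions. The variational principle is proved in Section 4. Section 5
contains Theorem~\ref{twisted}. In Section 6 we construct problems without
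approximate solutions and finish the proof of Theorem~\ref{main}. The limits of the
results are discussed in Section 7.

\section{Preliminaries}
Throughout, $1<p<\infty$ and $s=p/(p-1)$. The graph $G=(V,E)$ is infinite, connected
and simple, with degrees at most $\Delta$. We write $u\sim v$ for adjacent vertices,
$B(v,r)$ for closed balls, and $|v|$ for the distance of $v$ from a fixed vertex $o$.
The set of edges with exactly one end in $A\subset V$ is denoted by $\partial A$. We
fix an orientation of every edge and put $\nabla y(e)=y_u-y_v$ for $e=(u,v)$.
Inequalities between vectors are coordinatewise.

We use Ekeland's principle \cite{ekeland} in the following form.

\begin{theorem}\label{evp}
Let $(Z,\rho)$ be a complete metric space, let $F:Z\to[0,\infty]$ be lower
semicontinuous and let $F(x)<\infty$. Then there is $\bar x\in Z$ such that
$F(\bar x)+\rho(x,\bar x)\le F(x)$ and $F(\bar x)\le F(z)+\rho(z,\bar x)$ for all
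$z\in Z$.
\end{theorem}

Part (a) of the next theorem rests on the work of Gromov \cite{gromov} and Trofimov
\cite{trofimov}, see \cite[Section 5]{woess}. Part (b) is due to Coulhon and
Saloff-Coste \cite{csc} for Cayley graphs; for vertex-transitive graphs see
\cite{lms}.

\begin{theorem}\label{growth}
Let $G$ be vertex-transitive.
\begin{enumerate}
\item[(a)] Either there are an integer $n\ge1$ and $c,C>0$ with
$cr^n\le|B(o,r)|\le Cr^n$ for $r\ge1$, or $\inf_{r\ge1}r^{-\nu}|B(o,r)|>0$ for every
$\nu$.
\item[(b)] If $\nu>1$ and $\inf_{r\ge1}r^{-\nu}|B(o,r)|>0$, then there is $C$ such
that $|A|^{1-1/\nu}\le C|\partial A|$ for all finite $A\subset V$.
\end{enumerate}
\end{theorem}

We call $n$ the {\em growth degree} of $G$, with $n=\infty$ in the second case of
(a). Transitivity serves only to ensure that one of two conditions holds. The first
is that, for some $C_0$ and some $n\le s$,
\begin{equation}\label{vol}
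|B(v,r)|\le C_0r^n\quad\text{for all } v\in V,\ r\ge1 .
\end{equation}
The second is that, for some $\kappa>0$,
\begin{equation}\label{sob}
\kappa\|\chi\|_\infty\le\|\nabla\chi\|_s
\quad\text{for all finitely supported }\chi:V\to\mathbb{R}.
\end{equation}
Summing over dyadic annuli, we see that \eqref{vol} implies
$\sum_v(1+|v|)^{-t}<\infty$ for $t>n$. The next two lemmas are standard.

\begin{lemma}\label{cutoff}
Assume \eqref{vol} with $n\le s$. For all $\eta>0$ and $\ell\ge0$ there is $T\ge1$
with the following property. For each $v\in V$ there is $\chi:V\to[0,1]$ which
equals $1$ on $B(v,\ell)$, vanishes outside $B(v,T)$ and satisfies
$\|\nabla\chi\|_s\le\eta$.
\end{lemma}

\begin{proof}
For integers $k\ge0$ let $\chi^k_u=\min\{1,(2-2^{-k}\dist(u,v))^+\}$. We have
$|\nabla\chi^k|\le2^{-k}$, and $\nabla\chi^k$ is supported on the edges whose ends are
at distances $j$ and $j+1$ from $v$, where $2^k\le j<2^{k+1}$. These sets of edges are
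disjoint, and
$$
\|\nabla\chi^k\|_s^s\le\Delta C_02^{(k+1)n}2^{-ks}\le\Delta C_02^n .
$$
Let $\chi$ be the average of $J$ consecutive functions $\chi^k$ with $2^k\ge\ell$.
Then $\|\nabla\chi\|_s^s\le\Delta C_02^nJ^{1-s}$, which is at most $\eta^s$ for large
$J$.
\end{proof}

\begin{lemma}\label{capacity}
If $G$ is vertex-transitive with growth degree $n>s$, then \eqref{sob} holds.
\end{lemma}

\begin{proof}
Take a real number $\nu$ with $s<\nu\le n$. For finitely supported $\psi\ge0$,
Theorem~\ref{growth} and Minkowski's inequality give
$$
\|\psi\|_{\nu/(\nu-1)}\le\int_0^\infty|\{\psi>t\}|^{1-1/\nu}\,dt
\le C\int_0^\infty|\partial\{\psi>t\}|\,dt=C\|\nabla\psi\|_1 .
$$
Put $\theta=s(\nu-1)/(\nu-s)>1$ and $\sigma=s\nu/(\nu-s)$, so that
$\sigma=\theta\nu/(\nu-1)=(\theta-1)p$. For $\psi=|\chi|^\theta$ and $e=(u,v)$ we have
$$
|\nabla\psi(e)|\le\theta\big(|\chi_u|^{\theta-1}+|\chi_v|^{\theta-1}\big)|\nabla\chi(e)| .
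$$
By H\"older's inequality,
$\|\chi\|_\sigma^\theta\le C'\|\chi\|_\sigma^{\theta-1}\|\nabla\chi\|_s$. Hence
$\|\chi\|_\infty\le\|\chi\|_\sigma\le C'\|\nabla\chi\|_s$.
\end{proof}

\section{Locally coupled vector-valued functions}
Let $X=\prod_vX_v$ and let $d$ be given by \eqref{dp}. The points at finite distance
from a given point of $X$ form a complete metric space.

\begin{definition}\label{def-local}
A function $f:X\to K$ is {\em locally coupled} if the following conditions hold.
\begin{enumerate}
\item[(L1)] Each $f_v$ depends only on $x_v$ and on the $x_u$ with $u\sim v$, and is
jointly lower semicontinuous in these variables.
\item[(L2)] There is $L\ge0$ such that for all $v\in V$ and all $x,z\in X$ with
$x_v=z_v$,
$$
|f_v(x)-f_v(z)|\le L\sum_{u\sim v}d_u(x_u,z_u).
$$
\item[(L3)] There are $x\in X$ and $\tau\ge0$ with
$\sup_v(1+|v|)^{-\tau}f_v(x)<\infty$.
\end{enumerate}
\end{definition}

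No compactness or convexity is assumed, $f_v$ need not be continuous in $x_v$, and
$\sum_vf_v$ may be infinite everywhere. Couplings of any fixed range $r$ are covered
by joining all vertices at distance at most $r$. This preserves transitivity and the
growth degree.

A vector $g\in K$ belongs to $tD_q+K$, where $t>0$, if and only if
$\|g\|_q\in[t,\infty]$. Therefore \eqref{nd} is equivalent to the implication
\begin{equation}\label{gain}
f(z)\le f(\bar x),\quad 0<d(z,\bar x)<\infty
\quad\Longrightarrow\quad
\|f(\bar x)-f(z)\|_q<\varepsilon d(z,\bar x).
\end{equation}
In particular, \eqref{nd} becomes weaker as $q$ increases.

\section{Vector variational principle}
In this section $G$ need not be vertex-transitive.

\begin{theorem}\label{principle}
Assume \eqref{vol} with $n\le s$. Let $f$ be locally coupled, let $x$ and $\tau$ be
as in {\rm (L3)}, and put $\beta=\tau+n+1$. For every $\varepsilon>0$ there are
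$R\ge\beta$, depending only on $G,p,n,L,\tau,\varepsilon$, and $\bar x\in X$ such that,
with $r_v=R+|v|$ and $w_v=r_v^{-\beta}$,
\begin{enumerate}
\item[(i)] $\sum_vw_v\big(f_v(\bar x)+r_v^{-1}d_v(x_v,\bar x_v)\big)
\le\sum_vw_vf_v(x)<\infty$,
\item[(ii)] $\bar x$ satisfies \eqref{nd} for every $q\ge p$,
\item[(iii)] if $n<s$, then $\bar x$ satisfies \eqref{nd} for every $q\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C_1=1+4\beta L\Delta$ and $\eta=\varepsilon/(4C_1)$. Let $T$ be given by
Lemma~\ref{cutoff} for this $\eta$ and $\ell=0$. Choose $R\ge\beta$ so large that
\begin{equation}\label{choice}
(C_0T^n)^{1/s}\le\eta R,\qquad\text{and}\qquad \|1/r\|_s\le\eta\ \text{ if } n<s .
\end{equation}
The second requirement can be met by dominated convergence.

Define
$$
F(z)=\sum_vw_vf_v(z),\qquad \rho(z,z')=\sum_vw_vr_v^{-1}d_v(z_v,z'_v).
$$
The space $Z=\{z\in X:\rho(x,z)<\infty\}$ is complete for $\rho$. Convergence in $Z$
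implies coordinatewise convergence, so $F$ is lower semicontinuous by (L1) and
Fatou's lemma. By the choice of $\beta$ we have $F(x)<\infty$. Let $\bar x$ be given
by Theorem~\ref{evp}. Then (i) holds.

Fix $z\in X$ with $f(z)\le f(\bar x)$ and $0<d(z,\bar x)<\infty$. Put
$g=f(\bar x)-f(z)\ge0$ and $m_v=d_v(z_v,\bar x_v)$, so that $\|m\|_p=d(z,\bar x)$. We
claim that every finitely supported $y:V\to[0,\infty)$ satisfies
\begin{equation}\label{test}
\sum_vy_vg_v\le C_1\big(\|\nabla y\|_s+\|y/r\|_s\big)\|m\|_p .
\end{equation}

For finite $A\subset V$ let $z^A\in Z$ agree with $z$ on $A$ and with $\bar x$
elsewhere. Apply (L2) to the pair $z^A,z$ if $v\in A$, and to the pair $z^A,\bar x$
if $v\notin A$. In both cases
$$
f_v(z^A)-f_v(\bar x)\le-g_v\one_A(v)+L\sum_{u\sim v}m_u|\one_A(u)-\one_A(v)| .
$$
Since $F(\bar x)\le F(z^A)+\rho(z^A,\bar x)$, it follows that
$$
\sum_{v\in A}w_vg_v\le\sum_{v\in A}\frac{w_vm_v}{r_v}
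+L\sum_v\sum_{u\sim v}w_vm_u|\one_A(u)-\one_A(v)| .
$$
Take $A=\{v:y_v/w_v>t\}$ and integrate over $t>0$. This gives
\begin{equation}\label{layer}
\sum_vy_vg_v\le\sum_v\frac{y_vm_v}{r_v}
+L\sum_v\sum_{u\sim v}m_u\Big|\frac{w_v}{w_u}y_u-y_v\Big| .
\end{equation}
For $u\sim v$ we have $|r_u/r_v-1|\le1/r_v\le1/\beta$. Hence
$|w_v/w_u-1|\le2\beta/r_v\le4\beta/r_u$, and the last absolute value in \eqref{layer}
is at most $|y_u-y_v|+4\beta y_u/r_u$. By H\"older's inequality, the right-hand side
of \eqref{layer} is at most
$$
\big((1+4\beta L\Delta)\|y/r\|_s+2L\Delta\|\nabla y\|_s\big)\|m\|_p .
$$
This proves \eqref{test}.

To prove (ii), let $h:V\to[0,\infty)$ be finitely supported with $\|h\|_s\le1$. For
$i\in V$ let $\chi^i$ be the function from Lemma~\ref{cutoff} with centre $i$ and
$\ell=0$. Put $y=\max_ih_i\chi^i$. Then $y$ is finitely supported and $y\ge h$.
Moreover,
$$
\|\nabla y\|_s^s\le\sum_ih_i^s\|\nabla\chi^i\|_s^s\le\eta^s,\qquad
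\|y\|_s^s\le\sum_ih_i^s\|\chi^i\|_s^s\le C_0T^n .
$$
By \eqref{choice}, $\|y/r\|_s\le\eta$. Since $g\ge0$, inequality \eqref{test} yields
$$
\sum_vh_vg_v\le\sum_vy_vg_v\le2C_1\eta\|m\|_p=\frac\varepsilon2\,d(z,\bar x).
$$
Taking the supremum over $h$, we get $\|g\|_p\le\frac\varepsilon2d(z,\bar x)$. Thus
\eqref{gain} holds for $q\ge p$.

Finally, let $n<s$. Let $y$ be the function from Lemma~\ref{cutoff} with centre $o$
and an arbitrary $\ell$. By \eqref{choice} and \eqref{test},
$\sum_{v\in B(o,\ell)}g_v\le\frac\varepsilon2d(z,\bar x)$. Letting $\ell\to\infty$, we
obtain \eqref{gain} for $q=1$, and so (iii).
\end{proof}

Conclusion (i) locates $\bar x$. If $F(x)\le\inf_XF+\theta$, then
$d_v(x_v,\bar x_v)\le\theta r_v^{\beta+1}$ for all $v$. The distance $d(x,\bar x)$,
however, may be infinite. The second example below shows that (i) cannot be replaced
by the inequality $f(\bar x)\le f(x)$, which holds in \cite{bz}.

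\medskip
{\em Examples.}
\begin{enumerate}
\item The graphs $\mathbb{N}$ and $\mathbb{Z}$ satisfy \eqref{vol} with $n=1$. Hence
locally coupled infinite horizon problems have points satisfying \eqref{nd} for the
whole infinite simplex $D_1$, for every $1<p<\infty$. On $\mathbb{Z}^n$, $n\ge2$, the
same is true for $1<p<n/(n-1)$.

\item Let $G$ be the path $\{1,2,\dots\}$ and let $X_v=\{0,1,2,\dots\}$, with distance
$1$ between distinct points. Put $f_v(x)=1$ if $x_v=0$. If $x_v>0$, put $f_v(x)=0$ when
$v=1$ or $x_{v-1}>x_v$, and $f_v(x)=2$ otherwise. This function is locally coupled.
If $f(\bar x)\le f(0)$, then for some $k\ge0$ we have
$\bar x_1>\dots>\bar x_k>0$ and $\bar x_v=0$ for $v>k$. The point $z_v=(2k+2-v)^+$
lowers $k+1$ criteria by $1$, raises none, and differs from $\bar x$ in at most $2k+1$
places. So \eqref{gain} fails for $q=p$ and $\varepsilon\le1/2$.
\end{enumerate}

\section{Twisted gradients}
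A {\em twist} on $G$ is a family of numbers $\gamma_{uv}\ge0$, indexed by ordered pairs
of adjacent vertices, such that $\gamma_{uv}+\gamma_{vu}=1$. Its gradient is
$$
\nabla_\gamma y(e)=\gamma_{uv}y_u-\gamma_{vu}y_v,\qquad e=(u,v).
$$
The operator $\nabla_\gamma$ is linear. Multiplication by a nonnegative number commutes
with maxima and minima, so on every edge
\begin{equation}\label{lattice}
|\nabla_\gamma\max(y,y')|,\ |\nabla_\gamma\min(y,y')|
\ \le\ \max\big(|\nabla_\gamma y|,|\nabla_\gamma y'|\big).
\end{equation}

A twist can destroy \eqref{sob} at a given vertex $v$: if $\gamma_{vu}=0$ for all
$u\sim v$, then $\nabla_\gamma\one_v=0$. We show that this cannot happen, even
approximately, at all vertices at once.

\begin{theorem}\label{twisted}
Assume \eqref{sob}. There is $\delta\in(0,1)$, depending only on $s$ and $\kappa$, with
the following property. For every twist $\gamma$ there is $v\in V$ such that
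$\|\nabla_\gamma\zeta\|_s>\delta$ for every finitely supported $\zeta:V\to[0,1]$ with
$\zeta_v\ge9/10$.
\end{theorem}

\begin{proof}
Fix an integer $N\ge4+8\cdot18^s$ and put
$$
M=30N,\qquad\delta=\frac{\min\{1,\kappa\}}{2000N}.
$$
Then $M\delta\le1/60$. Suppose that the assertion fails for some $\gamma$. Then for
each $v$ there is a finitely supported $\zeta^v:V\to[0,1]$ with $\zeta^v_v\ge9/10$ and
$\|\nabla_\gamma\zeta^v\|_s\le\delta$. For $u\sim v$ this gives
$\frac9{10}\gamma_{vu}\le\gamma_{uv}+\delta$, and hence $\gamma_{vu}\le2/3$. By symmetry,
\begin{equation}\label{third}
1/3\le\gamma_{uv}\le2/3\quad\text{whenever }u\sim v .
\end{equation}

Let $\mathcal{C}$ be the class of finitely supported $y:V\to[0,\infty)$ such that
$$
\max y\ge9/10,\qquad\|\nabla_\gamma y\|_s\le M\delta .
$$
It contains every $\zeta^v$. Choose $y\in\mathcal{C}$ whose support has the fewest
elements. After scaling down we may assume that $\max y=y_{v_0}=9/10$ for some $v_0$.
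Put $U=\{y\ge1/10\}$. We shall construct a member of $\mathcal{C}$ with smaller
support.

{\em Step 1. If $W$ is the maximum of at most $N$ of the functions $\zeta^v$, then
$W<1/2$ at some point of $U$.}

Assume that $W\ge1/2$ on $U$. Define $\chi=(y/W-1/2)^+$ on $U$ and $\chi=0$ elsewhere.
This function is finitely supported, and $\chi_{v_0}\ge2/5$ because $W\le1$.

If $\chi_u>0$, then $y_u>1/4$. By \eqref{third}, every $v\sim u$ then satisfies
$$
y_v\ge\frac{\gamma_{uv}y_u-M\delta}{\gamma_{vu}}
\ge\frac32\Big(\frac1{12}-\frac1{60}\Big)=\frac1{10}.
$$
Hence $\nabla\chi(e)=0$ unless both ends of $e=(u,v)$ lie in $U$. For such an edge
$$
\frac{y_u}{W_u}-\frac{y_v}{W_v}
=\frac1{\gamma_{uv}W_u}\Big(\nabla_\gamma y(e)-\frac{y_v}{W_v}\nabla_\gamma W(e)\Big),
$$
where $\gamma_{uv}W_u\ge1/6$ and $y_v/W_v\le2$. By \eqref{lattice},
$\|\nabla_\gamma W\|_s\le N\delta$. Consequently,
$$
\|\nabla\chi\|_s\le6M\delta+12N\delta=192N\delta<\frac25\kappa .
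$$
This contradicts \eqref{sob}.

{\em Step 2. Construction of $N$ functions whose supports have bounded overlap.}

Put $W^0=0$. By Step 1 we can choose, successively for $k=1,\dots,N$, a vertex
$v_k\in U$ with $W^{k-1}_{v_k}<1/2$ and put $W^k=\max(W^{k-1},\zeta^{v_k})$. Define
$$
\psi^k=\Big(W^k-W^{k-1}-\frac15W^N\Big)^+ .
$$
By the choice of $v_k$ and by \eqref{lattice},
$$
\psi^k_{v_k}\ge\frac9{10}-\frac12-\frac15=\frac15,\qquad
\|\nabla_\gamma\psi^k\|_s\le3N\delta .
$$
The differences $W^k-W^{k-1}$ are nonnegative and add up to $W^N$. Therefore at most
four of the $\psi^k$ are positive at any given vertex. Let $E_k$ be the set of edges
with an end in the support of $\psi^k$. Each edge belongs to at most eight of the sets
$E_k$, so
$$
\sum_{k=1}^N\|\one_{E_k}\nabla_\gamma y\|_s^s\le8(M\delta)^s .
$$

{\em Step 3. Reduction of the support.}

At least $N-4$ indices $k$ satisfy $\psi^k_{v_0}=0$. By the choice of $N$, one of them
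also satisfies $\|\one_{E_k}\nabla_\gamma y\|_s\le M\delta/18$. For this $k$ put
$y'=\min(9y,5\psi^k)$. Since $v_k\in U$, we have $y'_{v_k}\ge9/10$. The gradient
$\nabla_\gamma y'$ vanishes outside $E_k$, and \eqref{lattice} gives
$$
\|\nabla_\gamma y'\|_s\le9\|\one_{E_k}\nabla_\gamma y\|_s+5\|\nabla_\gamma\psi^k\|_s
\le\frac{M\delta}2+15N\delta=M\delta .
$$
Thus $y'\in\mathcal{C}$. The support of $y'$ is contained in that of $y$ and misses
$v_0$. This contradicts the choice of $y$.
\end{proof}

\section{Approximate solutions}
Following N\'emeth \cite{nemeth} and \cite{bz}, we call $x$ an {\em
$\varepsilon$-approximate solution with respect to $D$} if no value of $f$ lies in
$f(x)-\varepsilon D-K$. We now construct convex problems which, for small
$\varepsilon$, have neither such solutions with respect to $D_q$ nor points satisfying
\eqref{nd}.

Let $\varphi(t)=\log(1+\exp t)$. This function is positive, convex, strictly increasing
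and $1$-Lipschitz, and $\varphi'(t)+\varphi'(-t)=1$. For $|h|\le1$,
\begin{equation}\label{logistic}
\varphi(t+h)-\varphi(t)=\log\big(1+\varphi'(t)(\exp h-1)\big)\le\varphi'(t)(h+h^2).
\end{equation}
Let $X_v=\mathbb{R}^{1+\deg v}$ with the maximum norm. Its coordinates are denoted by
$x_{vv}$ and $x_{vu}$, $u\sim v$. Given numbers $\lambda_e\in(0,1]$, write
$\lambda_{uv}=\lambda_{vu}=\lambda_e$ for $e=(u,v)$ and put
\begin{equation}\label{example}
f_v(x)=\varphi(x_{vv})+\sum_{u\sim v}\lambda_{uv}^{-1}
\varphi\big(\lambda_{uv}(x_{vu}-x_{uv})\big).
\end{equation}
The criteria are convex, real-analytic and uniformly Lipschitz. Conditions (L1) and
(L2) hold with $L=1$. Condition (L3) holds at $x=0$ if $\lambda_{uv}^{-1}$ grows at
most polynomially in $|v|$.

\begin{theorem}\label{failure}
Assume \eqref{sob}, let $\delta$ be given by Theorem~\ref{twisted}, and put
$\varepsilon_0=\frac14(\delta/4)^s$. Let $f$ be given by \eqref{example}, where either
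\begin{enumerate}
\item[(a)] $p\le2$ and $\lambda_e=1$ for all $e$, or
\item[(b)] $\|\lambda\|_s\le\delta/4$.
\end{enumerate}
Then for every $x\in X$ there are $i\in V$ and $z\in X$ such that
\begin{equation}\label{improve}
d(z,x)\le1,\qquad f(z)\le f(x)-\varepsilon_0\one_i .
\end{equation}
In particular, for $0<\varepsilon\le\varepsilon_0$ and $1\le q\le\infty$, no point
satisfies \eqref{nd} and no point is an $\varepsilon$-approximate solution with respect
to $D_q$.
\end{theorem}

\begin{proof}
The last assertion follows from \eqref{improve} and \eqref{gain}, since
$\one_i\in D_q$. Suppose that for some $x$ no pair $i,z$ satisfies \eqref{improve}. We
shall construct a twist for which Theorem~\ref{twisted} fails.

Let $H$ be the closed unit ball of $\ell_p(V\cup E)$. It is convex, and compact for
coordinatewise convergence. For $h\in H$ let $z(h)$ be obtained from $x$ by adding
$h_v$ to $x_{vv}$ for each $v\in V$, and $h_e$ to $x_{uv}$ for each $e=(u,v)\in E$. Then
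$d(z(h),x)\le1$.

{\em Step 1. Multipliers.}
Fix $i\in V$. The functions
$$
\Psi_v(h)=f_v(z(h))-f_v(x)+\varepsilon_0\one_i(v)
$$
are convex and continuous on $H$, and there is no point of $H$ at which all of them are
nonpositive. By compactness, the same is true for the functions indexed by some finite
$A\subset V$. The set
$$
\{(\Psi_v(h))_{v\in A}:h\in H\}+\mathbb{R}^A_+
$$
is closed and convex, and does not contain $0$. Strict separation gives $y^i\ge0$,
supported in $A$, such that $\sum_vy^i_v\Psi_v(h)>0$ for all $h\in H$. Taking $h=0$, we
see that $y^i_i>0$. After normalization,
\begin{equation}\label{mult}
y^i_i=1,\qquad\sum_vy^i_v\big(f_v(x)-f_v(z(h))\big)<\varepsilon_0
\quad\text{for all }h\in H .
\end{equation}
The choice $h=-\one_v$ gives
$y^i_v\big(\varphi(x_{vv})-\varphi(x_{vv}-1)\big)<\varepsilon_0$. As $\varphi$ is strictly
increasing, the numbers $P_v=\sup_iy^i_v$ satisfy
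\begin{equation}\label{envelope}
1\le P_v<\infty .
\end{equation}

{\em Step 2. An energy estimate.}
Put $\alpha_{uv}=\varphi'\big(\lambda_{uv}(x_{uv}-x_{vu})\big)$, so that
$\alpha_{uv}+\alpha_{vu}=1$. Fix $i$, and for $e=(u,v)$ write
$$
a_e=\alpha_{uv}y^i_u,\qquad b_e=\alpha_{vu}y^i_v,\qquad
j_e=\frac{|a_e-b_e|}{1+a_e+b_e}<1 .
$$
Only finitely many $j_e$ are nonzero. We claim that
\begin{equation}\label{energy}
\|j\|_s\le\delta/2 .
\end{equation}

Let $k:E\to[0,\infty)$ satisfy $\|k\|_p\le1$. Apply \eqref{mult} with $h_v=0$ for
$v\in V$ and $h_e=k_e\sgn(b_e-a_e)$ for $e\in E$. By \eqref{logistic},
\begin{equation}\label{quadratic}
\sum_e\Big(|a_e-b_e|k_e-\lambda_e(a_e+b_e)k_e^2\Big)<\varepsilon_0 .
\end{equation}
Put $E'=\{e:\lambda_ej_e^{s-1}\le j_e\}$ and $J=\|\one_{E'}j\|_s$. If $J>0$, take
$$
k=c\,\one_{E'}j^{s-1},\qquad c=\frac12\min\{1,J^{1-s}\}.
$$
Then $\|k\|_p=cJ^{s-1}\le1$, and on every edge
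$$
\lambda_e(a_e+b_e)k_e\le\frac12(a_e+b_e)j_e\le\frac12|a_e-b_e| .
$$
Thus \eqref{quadratic} gives
$$
\varepsilon_0>\frac12\sum_e|a_e-b_e|k_e\ge\frac12\sum_ej_ek_e
=\frac c2J^s=\frac14\min\{J^s,J\}.
$$
By the definition of $\varepsilon_0$, we get $J<\delta/4$.

In case (a) we have $s\ge2$, so $E'=E$. In case (b), every $e\notin E'$ satisfies
$j_e<\lambda_ej_e^{s-1}\le\lambda_e$, so $\|\one_{E\setminus E'}j\|_s\le\delta/4$. This
proves \eqref{energy} in both cases.

{\em Step 3. The twist.}
For $u\sim v$ define
$$
Q_{uv}=\alpha_{uv}P_u+\alpha_{vu}P_v,\qquad
\gamma_{uv}=\frac{\alpha_{uv}P_u}{Q_{uv}} .
$$
Then $\gamma$ is a twist, and it does not depend on $i$. The functions $\zeta^i=y^i/P$
are finitely supported and take values in $[0,1]$. For $e=(u,v)$, \eqref{envelope}
gives $Q_{uv}\ge1$, and $y^i\le P$ gives $Q_{uv}\ge a_e+b_e$. Therefore
$$
|\nabla_\gamma\zeta^i(e)|=\frac{|a_e-b_e|}{Q_{uv}}\le2j_e .
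$$
By \eqref{energy}, $\|\nabla_\gamma\zeta^i\|_s\le\delta$ for every $i$. By the definition
of $P$, for each $v$ there is $i$ with $\zeta^i_v\ge9/10$. This contradicts
Theorem~\ref{twisted}.
\end{proof}

\medskip
{\em Proof of Theorem~\ref{main}.}
Let $n$ be the growth degree of $G$. If $n\le s$, then \eqref{vol} holds by
Theorem~\ref{growth} and transitivity. Theorem~\ref{principle} gives assertion (a) for
$q\ge p$, and for all $q\ge1$ if $n<s$.

Let $n>s$, so that $n\ge2$. It suffices to find a locally coupled $f$ with property
\eqref{improve}, since assertion (a) then fails for every $q$. There are three cases.
\begin{enumerate}
\item If $p\le2$, use Lemma~\ref{capacity} and Theorem~\ref{failure}(a).
\item If $p>2$ and $n\ge3$, apply the first case with exponent $2$. The distance
\eqref{dp} is nonincreasing in $p$, so \eqref{improve} remains true for exponent $p$.
\item If $p>2$ and $n=2$, put $\lambda_e=c(1+|u|)^{-3}$ for $e=(u,v)$. For small $c>0$
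we have $\|\lambda\|_s\le\delta/4$, and (L3) holds. Now use Lemma~\ref{capacity} and
Theorem~\ref{failure}(b).
\end{enumerate}
This completes the proof. \hfill$\Box$

\section{Comments}
The obstruction in Theorem~\ref{failure} is not detected by the formal sum of the
criteria under finite changes. In \eqref{example} take $x_{vu}=0$ for $u\sim v$, and
take the $x_{vv}$ so negative that $\|(\varphi'(x_{vv}))_v\|_s<\varepsilon$. Since
$\varphi$ is convex and $\varphi(t)+\varphi(-t)\ge2\varphi(0)$,
$$
\sum_v\big(f_v(z)-f_v(x)\big)+\varepsilon d(z,x)>0
$$
for every $z\ne x$ which differs from $x$ in finitely many places. This holds on every
graph. At such a point, for $\varepsilon\le\varepsilon_0$, the improvement
\eqref{improve} changes infinitely many variables, although its length is at most $1$.

Some cases are not settled here. Theorem~\ref{main} leaves out $q<p$ when the growth
degree equals $p/(p-1)$, and the endpoints $p=1$ and $p=\infty$. The criteria
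\eqref{example} are unbounded above, and we have not proved that condition (b) of
Theorem~\ref{main} is necessary within the smaller class of uniformly bounded criteria.
Theorems~\ref{principle} and~\ref{failure} do not use transitivity, but a general graph
may satisfy neither \eqref{vol} nor \eqref{sob}.

\end{document}
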